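# Multi-Armed Bandits With Costly Probes and Correlated Arms: The Gaussian Minimax Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a multi-armed bandit with costly probes, an agent may pay $c$ to see the current reward of an arm before deciding which of $K$ arms to pull. When the arms are correlated, a probe also carries information about other arms, and the best strategy is an adaptive search over exponentially many sets of arms. We study how fast this strategy can be learned when the rewards are jointly Gaussian with unknown mean and covariance and the number of probes is unrestricted. We give an algorithm whose regret over $T$ rounds is $\tilde O(K\sqrt{T\min\{K,1/c\}})$, with no dependence on the condition number of the covariance. We prove a lower bound that matches up to logarithmic factors when $c$ is at most of order $1/\log^2K$ and $T$ exceeds a polynomial in $K/c$. Over long horizons, cheaper probes therefore make learning harder: the minimax regret rises to $\tilde\Theta(K^{3/2}\sqrt T)$, although the model has only $O(K^2)$ parameters. For $c\le1/K$, the same rate holds when probes return noisy Gaussian predictions of the rewards.**

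***Index Terms*— Multi-armed bandits, probing, correlated arms, Pandora's box, minimax regret.**

## I. Introduction

In a multi-armed bandit problem, an agent repeatedly selects one of $K$ arms and learns their reward distributions from the outcomes. Many applications let it inspect some arms, at a price, before it commits. Elumar, Tekin, and Yağan [1] analyzed this setting with independent arms and one exact probe per round, and obtained regret $O(\sqrt{KT\log T})$. They left open the cases of multiple probes, imperfect probes, and correlated arms.

For independent arms, learning with multiple probes is now well understood [2]–[5]. Those results estimate each marginal distribution separately. This is not enough under correlation, where an arm that is never worth pulling may be the best one to probe, and a set of probes may be valuable although none of its members is.

We consider jointly Gaussian rewards, the standard model of correlated alternatives in sequential search [6]. Two difficulties arise.

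- **Selection bias.** Whether two arms are observed together depends on the values seen earlier in the round, so their empirical covariance is biased.
- **Ill-conditioning.** Predictions use inverses of covariance submatrices. Strong correlation, which makes probes useful, also makes entrywise estimates inadequate.

We determine the minimax regret of this problem up to logarithmic factors. In the range of parameters given in Theorem 7, it is
$$\tilde\Theta\Big(K\sqrt{T\,\min\{K,1/c\}}\Big).$$

### A. Applications

In repeated hyperparameter tuning, the scores of $K$ configurations on a new task are commonly modeled as a Gaussian vector. A probe evaluates a configuration and a pull deploys one. Our regret is the price of learning the Gaussian prior while competing with the Bayes-optimal search under the true prior. The kernel matrices used in such models are often nearly singular, so bounds that involve their condition number are of little use.

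In wireless communications, a measurement of one channel predicts the quality of nearby channels. In learning with machine-learned advice, a probe queries a predictor whose bias and correlation with other predictors are unknown. Section V covers the latter case.

### B. Contributions

1) **Upper bound.** We introduce Linearized Elimination with Probes (LEP) and prove the regret bound above against the optimal fully adaptive strategy (Theorem 6). To our knowledge, this is the first $\sqrt T$ bound against that benchmark that is polynomial in $K$ for correlated Gaussian arms.

2) **Lower bound.** We show that the dependence on $K$, $c$, and $T$ is optimal up to logarithmic factors (Theorem 7).

3) **Imperfect probes.** We extend LEP to probes that return arbitrary jointly Gaussian signals (Theorem 8). For $c\le1/K$, this gives the Gaussian minimax rate with all three features left open in [1] present at once.

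## II. Problem Statement

### A. Bandit Model With Correlated Arms and Probes

Let $K,T\ge2$. In each round, a reward vector $r\in\mathbb R^K$ is drawn independently from an unknown law $P=N(\mu,\Sigma)$ with $|\mu_i|\le1$ and $\Sigma_{ii}\le1$. The matrix $\Sigma$ may be singular. A probe costs a known amount $c\in(0,1]$.

A *strategy* $\pi$ is a possibly randomized rule for one round. Given what it has seen in the round, it either probes a new arm $i$ and observes $r_i$, or pulls an arm $A$. The pulled arm need not have been probed. A pull reveals $r_A$ and ends the round, with payoff
$$U=r_A-c\cdot(\text{number of probes}).$$
The actions and observations of a round form its *transcript*. Write $\nu(\pi)=\mathbb E_\pi U$ and $\nu^*=\sup_\pi\nu(\pi)$.

An algorithm chooses a strategy in each round from the earlier transcripts. Its regret is
$$R_T=T\nu^*-\mathbb E\sum_{t=1}^TU_t .$$

We write $m_c=\min\{K,1/c\}$ and $\iota=\log(KT)$. The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides powers of $\iota$. For a random variable $Z$, let $\|Z\|_{\exp}=\inf\{s>0:\mathbb Ee^{|Z|/s}\le2\}$.

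### B. The Need for a Model of Dependence

Arbitrary joint laws force linear regret. Suppose exactly one of arms 1, 2, 3 pays 1 and the other two pay 0. Let arm 4 be uniform on $n$ values in $[0,1/n]$, and let a uniformly random table map its value to the paying arm.

An agent who knows the table earns $1-c$. For $c\le1/3$, an agent who has not seen the current table entry earns at most $1-5c/3$. Letting $n\to\infty$ gives regret $2cT/3$.

## III. Related Works

### A. Bandits With Probes

The closest work is [1]. Zuo et al. [7] allow several probes, and Lindståhl et al. [8] allow one noisy probe, both with independent Bernoulli arms. Bhaskara et al. [9] and Guan [10] also consider dependent arms, but their probes are free and their benchmark is the best single arm. Atan and van der Schaar [11] allow dependent costly observations over finite alphabets, with regret exponential in the number of observations.

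### B. Pandora's Box and Stochastic Probing

One round of our problem is Pandora's problem [12] with nonobligatory inspection and correlated boxes. With independent items, Agarwal et al. [2] obtained $\sqrt T$ regret for monotone probing problems. Liu et al. [3] obtained $\tilde O(\sqrt{KT})$ for Pandora's box, and [4], [5] extended this rate to broad classes of monotone problems. For correlated boxes, [13], [14] give approximation guarantees against restricted classes of strategies.

TABLE I: COMPARISON WITH PRIOR WORK

| Work | Probes per round | Distribution | Regret |
|---|---|---|---|
| [1] | One | Independent, bounded | $\tilde O(\sqrt{KT})$ |
| [3] | Any; a probed arm must be pulled | Independent, bounded | $\tilde\Theta(\sqrt{KT})$ |
| [11] | At most $m$ | Dependent, finite alphabets | $\sqrt T$ times a factor exponential in $m$ |
| This work | Any | Correlated Gaussian | $\tilde\Theta(K\sqrt{m_cT})$ |

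### C. Learning a Prior

Wang et al. [15] estimate a Gaussian process prior from earlier tasks, and Simchowitz et al. [16] bound the effect of a misspecified prior on Bayesian decision rules. In our setting, the usual explore-then-commit analysis of such an estimate gives regret of order $T^{2/3}$.

### D. Techniques

LEP builds on Le Cam's one-step correction of a pilot estimator [17]. The idea that $\sqrt T$ exploration suffices when its error enters quadratically is familiar from linear control [18]. We also use phased elimination with optimal designs under misspecification [19], designs over policies [20], and robust estimation in finitely many directions [21]. Lemmas 3 and 4 are the new steps that make these tools work uniformly over adaptive strategies. The last step of the lower bound is the averaging argument of [22], applied to many tasks as in [23].

## IV. The LEP Algorithm

LEP first probes every arm for a short period and fits a pilot model. This model is too inaccurate to play from, but it is accurate enough to make the remaining problem nearly linear. LEP then eliminates strategies in phases.

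**Strategies.** Put
$$b_K=\sqrt{2\log K},\qquad m=1+\min\{K,\lceil\log_2T\rceil\lceil2b_K/c\rceil\}.$$
Let $\Pi$ be the set of strategies with at most $m-1$ probes, so that each observes at most $m$ arms.

Let $\bar U$ be the payoff with $r_A$ clipped to $[-1-3\sqrt\iota,\,1+3\sqrt\iota]$, and let $\bar\nu(\pi)=\mathbb E_\pi\bar U$. Gaussian tail bounds give $|\bar\nu(\pi)-\nu(\pi)|\le1/T$. On $\Pi$ we have $|\bar U|\le B:=1+3\sqrt\iota+mc$, and
$$m\le Cm_c\iota^{3/2},\qquad B\le C\iota^{3/2}. \tag{1}$$

**Pilot.** For $n_0=K+\lceil m^{3/2}\sqrt T\rceil$ rounds, LEP probes all arms and pulls the best one. The pilot $\hat P=N(\hat\mu,\hat\Sigma)$ has the sample mean and covariance. Almost surely, it has the same affine support as $P$. We write $\hat{\mathbb E}_\pi$ for expectation when $\pi$ is run under $\hat P$.

Factor $\hat\Sigma=GG^\top$ with $G$ of full column rank, and define $x$ by $r=\hat\mu+Gx$. Then $x\sim N(0,I)$ under $\hat P$. Let $W_S$ be the span of the rows of $G$ indexed by $S$, and let $P_S$ be the orthogonal projection onto it. Observing the arms in $S$ is the same as observing $P_Sx$.

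**Scores.** If $S$ is the set of arms observed in a round, the *score* of the round is
$$\psi=\Big(P_Sx,\ \tfrac12\big(P_Sxx^\top P_S-P_S\big)\Big).$$
It lies in a Euclidean space of dimension $d=O(K^2)$. Let $I_\pi=\hat{\mathbb E}_\pi[\psi\psi^\top]$.

When arm $j$ is added to $S$, either $W_S$ is unchanged or it gains a unit vector $w\perp W_S$. In the second case, with $y=P_Sx$ and $\xi=w^\top x$, the score changes by
$$\Big(\xi w,\ \tfrac12\xi(wy^\top+yw^\top)+\tfrac12(\xi^2-1)ww^\top\Big). \tag{2}$$
We use two properties of this increment.

- It lies in a subspace $V_{S,j}$ of dimension at most $m+1$ that does not depend on the observed values.
- Under $\hat P$, it is a martingale difference, because $\xi$ is standard normal given the past.

Below, $C_0$ is a large constant, $g=\lceil C_0m\iota\rceil$, and $\zeta=C_0m^2\iota/n_0$.

**Algorithm 1: LEP**

Fit the pilot and set $\Pi_1=\Pi$. In phase $l=1,2,\dots$, do the following.

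1. Let $\mathcal E$ be the span of the ranges of $I_\pi$, $\pi\in\Pi_l$. Using Fact 10, choose a distribution $q$ on $\Pi_l$ such that $I_q=\sum_\pi q(\pi)I_\pi$ is invertible on $\mathcal E$ and $\operatorname{tr}(I_q^{-1}I_\pi)\le2d$ for all $\pi\in\Pi_l$. Put $H=I_q^{-1/2}$ on $\mathcal E$.
2. Let $\mathcal N$ be the union, over $|S|<m$ and $j$, of smallest $\frac12$-nets of the unit spheres of the spaces $H(V_{S,j}\cap\mathcal E)$.
3. Play $g$ groups of $2^l$ rounds, drawing each strategy independently from $q$. For $v\in\mathcal N$, let $f_v$ be the median of the group averages of $\langle v,H\psi\rangle$.
4. Choose $\hat\vartheta\in\mathcal E$ to minimize $\max_{v\in\mathcal N}|f_v-\langle v,\hat\vartheta\rangle|$, and set $\hat\nu(\pi)=\hat{\mathbb E}_\pi[(1+\langle\hat\vartheta,H\psi\rangle)\bar U]$.
5. With $w_l=C_0BK(2^{-l/2}+\zeta)$, set $\Pi_{l+1}=\{\pi\in\Pi_l:\hat\nu(\pi)\ge\sup_{\Pi_l}\hat\nu-3w_l\}$.

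### A. Analysis of LEP

We first show that little is lost by restricting attention to $\Pi$.

**Lemma 1 (Short Strategies):** $\sup_{\pi\in\Pi}\nu(\pi)\ge\nu^*-b_K/T$.

*Proof:* By backward induction, some strategy is optimal from every history. Given a history, the rewards are Gaussian with variances at most 1. Their expected maximum therefore exceeds the largest conditional mean by at most $b_K$.

The optimal strategy does at least as well as stopping, so its expected number of further probes is at most $b_K/c$. By Markov's inequality, it makes more than $\lceil2b_K/c\rceil$ further probes with conditional probability at most $1/2$. Hence it makes more than $m-1$ probes with probability at most $1/T$. Stopping it at that point loses at most $b_K$ in conditional expectation. □

Let $\lambda$ be the likelihood ratio of a transcript under $P$ with respect to $\hat P$. The choices of the strategy cancel in this ratio, so $\lambda$ is the density ratio of $P_Sx$ for the final set $S$.

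**Definition 2:** A pilot is *$\zeta$-linear* if it has the same support as $P$ and there is a vector $\theta$ such that, for all $\pi\in\Pi$,
$$\hat{\mathbb E}_\pi\big(\lambda-1-\langle\theta,\psi\rangle\big)^2\le\zeta^2,\qquad \hat{\mathbb E}_\pi(\lambda-\tfrac32)_+^2\le T^{-4}. \tag{3}$$

Under $P$, write $x\sim N(\delta,I+\Delta)$. We call the pilot *$\eta$-accurate* if $\|P_S\delta\|\le\eta$ and $\|P_S\Delta P_S\|_{\rm op}\le\eta$ whenever $|S|\le m$. These errors are relative to $\hat\Sigma$, which is why no condition number will appear.

**Lemma 3 (Linearization):** If the pilot is $\eta$-accurate and $\eta\sqrt m\le1/(C\iota)$, then it is $C\eta^2m$-linear.

*Proof:* Fix $\pi\in\Pi$, and put $\theta=(\delta,\Delta)$ and $X=\langle\theta,\psi\rangle$. For $|t|\eta\le1/2$, let $\lambda^{(t)}_S$ be the density of $N(tP_S\delta,\,P_S+tP_S\Delta P_S)$ with respect to the standard Gaussian law on $W_S$.

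These laws are consistent under projection. Hence $\lambda_S^{(t)}$ is a $\hat P$-martingale as $S$ grows. Its final value $\lambda^{(t)}$ has mean 1, and $\lambda^{(1)}=\lambda$.

On $W_S$, write $y=P_Sx$, $a=tP_S\delta$, and $D=tP_S\Delta P_S$. Then
$$\log\lambda^{(t)}=-\tfrac12\log\det(I+D)-\tfrac12(y-a)^\top(I+D)^{-1}(y-a)+\tfrac12\|y\|^2 .$$
Use $|\log\det(I+D)-\operatorname{tr}D|\le mt^2\eta^2$ and $(I+D)^{-1}=I-D+D^2(I+D)^{-1}$. This gives
$$|\log\lambda^{(t)}-tX|\le3t^2\eta^2Q,\qquad Q:=m+\|y\|^2. \tag{4}$$
Under $\hat P$, $\|y\|^2$ is a sum of at most $m$ squares of independent standard normals, namely the variables $\xi$ in (2). Thus $\|Q\|_{\exp}\le Cm$.

Take $t=\pm1/(C'\eta\sqrt m)$ with $C'$ large. By (4) and Cauchy–Schwarz,
$$\hat{\mathbb E}_\pi e^{tX/2}\le\big(\hat{\mathbb E}_\pi\lambda^{(t)}\big)^{1/2}\big(\hat{\mathbb E}_\pi e^{3t^2\eta^2Q}\big)^{1/2}\le\sqrt2 .$$
Hence $\|X\|_{\exp}\le C\eta\sqrt m$. Taking $t=1$ in (4) gives $\|\log\lambda-X\|_{\exp}\le C\eta^2m$. Fact 11 completes the proof. □

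The next lemma treats all surviving strategies at once. The union bound is taken over score increments, which costs a factor $m\iota$ in the number of samples rather than the dimension $d$.

**Lemma 4 (Uniform Value Estimates):** Suppose the pilot is $\zeta$-linear. In each completed phase $l$, with conditional probability at least $1-CT^{-2}$,
$$|\hat\nu(\pi)-\bar\nu(\pi)|\le w_l\quad\text{for all }\pi\in\Pi_l .$$

*Proof:* Let $D_h$ be the increments (2). Since $I_\pi=\sum_h\hat{\mathbb E}_\pi D_hD_h^\top$, both $D_h$ and $\psi$ lie in $\mathcal E$ almost surely for $\pi\in\Pi_l$. Choose $\vartheta\in\mathcal E$ such that $\langle\theta,u\rangle=\langle\vartheta,Hu\rangle$ for all $u\in\mathcal E$.

When $\pi\sim q$ is run under $\hat P$, the vector $H\psi$ has mean zero and identity covariance on $\mathcal E$. By (3), $\hat{\mathbb E}_q[\lambda^2\mathbb 1\{\lambda>2\}]\le16T^{-4}$. In particular, $\lambda\le2$ in every round of the phase with probability at least $1-8T^{-3}$.

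For $v\in\mathcal N$, let $Z_v=\langle v,H\psi\rangle\mathbb 1\{\lambda\le2\}$. Under the true law,
$$\mathbb E_qZ_v^2\le2,\qquad \mathbb E_qZ_v=\langle v,\vartheta\rangle+\hat{\mathbb E}_q\big[\langle v,H\psi\rangle\rho\big],$$
where $\rho=\lambda\mathbb 1\{\lambda\le2\}-1-\langle\theta,\psi\rangle$. The last expectation is at most $\zeta+4T^{-2}$ in absolute value.

By Chebyshev's inequality, a group average of $Z_v$ is within $\sqrt{8/2^l}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-g/8}$. Since $\log|\mathcal N|\le Cm\iota$, with probability at least $1-CT^{-2}$ we have
$$|f_v-\langle v,\vartheta\rangle|\le\kappa:=C(2^{-l/2}+\zeta)\quad\text{for all }v\in\mathcal N .$$

On this event, $e=\hat\vartheta-\vartheta$ satisfies $|\langle v,e\rangle|\le2\kappa$ on the nets. Therefore $|\langle u,e\rangle|\le4\kappa\|u\|$ on each space $H(V_{S,j}\cap\mathcal E)$. Orthogonality of martingale differences now gives, for every $\pi\in\Pi_l$,
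$$\hat{\mathbb E}_\pi\langle e,H\psi\rangle^2=\sum_h\hat{\mathbb E}_\pi\langle e,HD_h\rangle^2\le16\kappa^2\operatorname{tr}(I_q^{-1}I_\pi)\le32d\kappa^2 .$$
Since $\bar\nu(\pi)=\hat{\mathbb E}_\pi[\lambda\bar U]$, we obtain $|\hat\nu(\pi)-\bar\nu(\pi)|\le B(\zeta+\sqrt{32d}\,\kappa)\le w_l$. □

**Corollary 5:** Given a $\zeta$-linear pilot, the expected regret of the elimination phases is at most $CBK(\sqrt{m\iota T}+\zeta T)$.

*Proof:* Fix $\pi^\dagger\in\Pi$ whose value $\bar\nu(\pi^\dagger)$ is within $1/T$ of the supremum over $\Pi$. Suppose the conclusion of Lemma 4 holds in all completed phases. Then $\pi^\dagger$ is never removed, and every $\pi\in\Pi_{l+1}$ has $\bar\nu(\pi)\ge\bar\nu(\pi^\dagger)-5w_l$.

The first phase costs at most $CB\min\{g,T\}$. The later phases cost at most
$$CBK\Big(\sum_{l:\,2^lg\le T}g\,2^{l/2}+\zeta T\Big)\le CBK(\sqrt{gT}+\zeta T).$$
The failure events, the clipping, and Lemma 1 add at most $CB$. □

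### B. Regret Upper Bound

**Theorem 6 (Upper Bound):** For all $K,T\ge2$ and $c\in(0,1]$, there is an algorithm such that, on every instance,
$$R_T\le CK\sqrt{m_cT}\,\log^5(KT).$$

*Proof:* If $T\le K^2$ or $T\le Cm\iota^6$, always pull one arm without probing. The regret is at most $(2+b_K)T$, which satisfies the bound by (1).

Otherwise run LEP. Apply Fact 9 to each of the at most $(K+1)^m$ sets $S$. With probability at least $1-1/T$, the pilot is $\eta$-accurate with $\eta^2=Cm\iota/n_0$. Since $\eta^2m\le C\iota\sqrt{m/T}$, Lemma 3 applies and the pilot is $\zeta$-linear.

Each pilot round has regret at most $Kc$. By Corollary 5,
$$R_T\le n_0Kc+CBK\big(\sqrt{m\iota T}+m^2\iota T/n_0\big)\le CBK\iota\sqrt{mT},$$
where we used $mc\le B$ and $K^2\le T$. The claim follows from (1). □

### C. Regret Lower Bound

**Theorem 7 (Lower Bound):** There is an absolute constant $C$ with the following property. If $K\ge C$, $c\le1/(C\log^2K)$, and $T\ge(K/c)^C$, then every algorithm has, on some instance,
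$$R_T\ge\frac{K\sqrt{m_cT}}{C\log^{5/2}(K/c)} .$$

*Proof Sketch:* We construct a search problem with $M\approx m_c$ blocks, each holding about $K/M$ nearly identical arms. With constant probability, a good strategy probes one arm in every block and then pulls an unprobed fallback arm. An initial probe determines which of about $K$ pairs of fallback arms is relevant.

For each pair and each block, one unknown arm has an extra covariance $\pm\epsilon$ with the two fallback arms. The blocks are negatively correlated, so their sum has small variance. This makes the $M$ small covariances add up to a payoff difference of about $M\epsilon$.

Finding the special arms takes about $K\cdot(K/M)/\epsilon^2$ rounds. Choosing $\epsilon\approx K/\sqrt{MT}$ gives regret about $TM\epsilon\approx K\sqrt{MT}$. The main work is to rule out cheaper ways of gathering information, since the agent can probe any arm at the same cost. The full proof is in Appendix B.

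### D. Discussion of the Results

A count of the parameters would suggest regret $K\sqrt T$. Theorems 6 and 7 show that there is a further factor $\sqrt{m_c}$, where $m_c$ is roughly the number of probes the agent can afford. The threshold on $T$ must depend on $c$, because probing every arm has regret at most $KcT$.

Lemmas 3 and 4 use only that the payoff is a known bounded function of the transcript. They need no monotonicity, and they apply to other objectives, such as selecting several arms.

The results have three limitations.

- LEP is not computationally efficient. Planning with nonobligatory inspection is NP-hard already for known independent discrete rewards [24].
- The pilot probes all arms, so a hard limit on the number of probes is not covered.
- The polynomial threshold in Theorem 7 has a large degree, which we have not optimized.

## V. Extension to Imperfect Probes

Suppose now that probe $i\in[K]$ returns a signal $s_i$, and that a reward is observed only when its arm is pulled. The vector $(s,r)\in\mathbb R^{2K}$ has an arbitrary unknown Gaussian law, subject to $|\mathbb Er_i|\le1$ and $\operatorname{Var}r_i\le1$. Exact probes are the special case $s=r$.

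**Theorem 8 (Imperfect Probes):** In this model, there is an algorithm with
$$R_T=\tilde O\big(K^{3/2}\sqrt{(1+Kc)T}\big).$$
Consequently, for $K\ge C$, $c\le1/K$, and $T\ge(K/c)^C$, the minimax regret is $\tilde\Theta(K^{3/2}\sqrt T)$.

*Proof:* Lemma 1, Lemma 4, and Corollary 5 hold for the $2K$ coordinates with the same proofs. It remains to build a $\zeta$-linear pilot. Only one reward is seen per round, so we may assume that the rewards are independent given $s$.

Let $n_1=\lceil\sqrt{KT/(1+Kc)}\rceil$. We may assume $n_1\ge CK\iota^4$, since otherwise the bound $(2+b_K)T$ suffices. For each $j$, spend $n_1$ rounds probing all signals and pulling $j$. Fit the law of $s$ from all $Kn_1$ rounds, and the law of $r_j$ given $s$ by least squares.

Let $x$ be the whitened signal vector, and let $x_j'$ be the standardized residual of $r_j$. If the residual variance is zero, the fit is exact and we omit $x_j'$. Under the pilot, all these coordinates are independent standard normals.

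Put $\eta^2=CK\iota/n_1$. Apply Fact 9 to $s$ and to each $(s,r_j)$. With probability at least $1-1/T$, the signal pilot is $(\eta/\sqrt K)$-accurate on the set of all signals, and under the true law
$$x_j'\mid x\sim N(h_j,1+v_j),\qquad h_j=\alpha_j+\gamma_j^\top x,\qquad |\alpha_j|,\|\gamma_j\|,|v_j|\le\eta .$$

Enlarge the transcript by revealing all signals after the pull. Its log-likelihood ratio is that of $x$ plus
$$h_Ax_A'+\tfrac12v_A(x_A'^2-1)+Y',\qquad |Y'|\le C\big(\eta^2(1+x_A'^2)+h_A^2\big).$$
Under the pilot, $x_A'$ is standard normal given $(x,A)$, and $\|\max_jh_j^2\|_{\exp}\le C\eta^2\iota$.

Treat the ratio of $x$ as in Lemma 3, with $K$ in place of $m$. The enlarged log-likelihood ratio then equals $\langle\theta,\psi\rangle+Y$ for one fixed $\theta$, with
$$\|\langle\theta,\psi\rangle\|_{\exp}\le C\eta\sqrt\iota,\qquad\|Y\|_{\exp}\le C\eta^2\iota .$$
Fact 11 gives (3) for the enlarged transcript, with $\zeta=CK\iota^2/n_1$. The ratio and the score of the actual transcript are conditional expectations, under the pilot, of the enlarged ones. Jensen's inequality gives (3) for them too.

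The total regret is at most
$$Kn_1(Kc+2+b_K)+CBK\big(\sqrt{m\iota T}+K\iota^2T/n_1\big),$$
which is the stated bound. The lower bound is Theorem 7. □

## VI. Concluding Remarks

We determined, up to logarithmic factors, the minimax regret of bandits with any number of costly probes and correlated Gaussian arms. A short pilot stage makes the problem nearly linear for all adaptive strategies at once, and the resulting rate is optimal.

Several questions remain. Our hard instances have singular covariance matrices, and a smaller rate may hold for well-conditioned ones. For imperfect probes with $c\gg1/K$, our upper and lower bounds differ. It would also be useful to handle a hard limit on the number of probes, and to implement LEP with few calls to a planning oracle.

## Appendix A: Preliminaries

**Fact 9 (Gaussian Estimation; see [25, Sec. 4.6]):** Take $n\ge p+t$ independent samples from $N(0,I_p)$. With probability at least $1-4e^{-t}$, the sample mean and the sample covariance are within $C\sqrt{(p+t)/n}$ of $0$ and $I_p$, in Euclidean and operator norm respectively.

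By affine equivariance, the same relative error bound holds for any Gaussian law on its support. When the error is small, measuring it relative to the sample covariance changes it by a constant factor.

**Fact 10 (Optimal Design, after [26]):** Let $\{I_\pi\}$ be a bounded family of positive semidefinite matrices whose ranges span $\mathcal E$. Some finite convex combination $I_q$ is invertible on $\mathcal E$ and satisfies $\operatorname{tr}(I_q^{-1}I_\pi)\le2\dim\mathcal E$ for all $\pi$.

*Proof:* Let $I_*$ maximize the determinant on $\mathcal E$ over the closed convex hull. Differentiating toward $I_\pi$ gives $\operatorname{tr}(I_*^{-1}I_\pi)\le\dim\mathcal E$. Choose a finite combination with $I_q\succeq I_*/2$. □

**Fact 11:** Suppose $\log\lambda=X+Y$, where $\|X\|_{\exp}\le\alpha$, $\|Y\|_{\exp}\le\alpha^2$, and $\alpha\le1/(C\iota)$. Then $\|\lambda-1-X\|_2\le C\alpha^2$ and $\mathbb E(\lambda-\frac32)_+^2\le T^{-4}$.

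*Proof:* Let $Z=X+Y$, so that $\|Z\|_{\exp}\le2\alpha$. The first claim follows from $|\lambda-1-X|\le Z^2e^{|Z|}+|Y|$ and Hölder's inequality. The second expectation is at most $(\mathbb Ee^{4|Z|})^{1/2}\,\mathbb P(Z>0.4)^{1/2}\le Ce^{-0.1/\alpha}$. □

## Appendix B: Proof of Theorem 7

### A. The Base Instance

Put $N=K/c$ and $L=\log N$. We choose large absolute constants $C_1,\dots,C_5$ in this order, and the constant of the theorem last. Set
$$\beta=N^{-C_1},\quad p=N^{-C_2},\quad R=C_3\sqrt L,\quad \kappa=N^{-C_4},\quad \Lambda=C_5L .$$
We write $O_N(u)$ for a quantity bounded in absolute value by $N^{C}u$, where $C$ does not depend on $C_1,\dots,C_5$.

Our instances have means and standard deviations bounded by $2\Lambda$, and probe cost $\gamma=2\Lambda c\ge1/N$. Dividing all rewards and the cost by $2\Lambda$ makes them admissible. Let
$$M=\Big\lfloor\min\Big\{\frac K{16},\frac1{C_1\gamma L}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac K{8M}\Big\rfloor\ge2,\qquad J=\Big\lfloor\frac K8\Big\rfloor,$$
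$$\tau=\sqrt{2\log(100M)},\qquad \ell=100\tau^2 .$$
The hypotheses make $M$ larger than any prescribed constant, and $M\ge m_c/(CL^2)$.

Take the following independent variables:

- $z,\xi\sim N(0,R^2)$;
- standard normals $e_{b,i}$ and $\omega_{j,\sigma}$;
- $x\sim N(0,\Sigma_0-\beta^2I_M)$, where $\Sigma_0=I_M-\mathbf 1\mathbf 1^\top/(\ell+M)$.

There are three kinds of *core arms*. The *gate* has reward $z$. The *boxes* have rewards $s_{b,i}=x_b+\beta e_{b,i}$, for blocks $b\in[M]$ and $i\in[k]$. The *fallbacks* have rewards
$$y_{j,\sigma}=\tau+\beta\omega_{j,\sigma}+\beta^2\Big(\alpha_jz-\tfrac12\alpha_j^2+\sigma\sum_bx_b\Big),$$
where $0\le j\le J+1$, $\sigma=\pm1$, and $\alpha_j=-R(j-\frac12)/J$.

Let $j(z)$ be the index of the $\alpha_j$ nearest to $z$. It maximizes $\alpha_jz-\alpha_j^2/2$. The cells $\{z:j(z)=j\}$, $j\in[J]$, divide $[-R,0]$ into equal intervals.

The actual instance has two copies of each core arm $Y$: a *quiet copy* $Y-\Lambda$ and a *noisy copy* $Y+\xi$. This uses at most $K$ arms. Any remaining arms are identical duplicates of an existing arm, which change nothing. We call this the *base instance* and mark its values by the subscript 0.

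Suppose one box has been observed in each of $n$ blocks, with values $s_b$. Put
$$u_n=\frac{\sum_bs_b}{\ell+M-n}.$$
The precision matrix of these observations is $I+\mathbf 1\mathbf 1^\top/(\ell+M-n)$. Gaussian conditioning gives three facts.

- **(G1)** A box in a new block has conditional law $N(-u_n,\,1-1/(\ell+M-n))$. Boxes in different new blocks are conditionally negatively correlated.
- **(G2)** The conditional mean of $e_{b,i}$ is $\beta(s_b+u_n)$ if box $(b,i)$ was observed, and zero otherwise.
- **(G3)** The conditional mean of $\sum_bx_b$ is $(\ell-\beta^2(\ell+M))u_n$.

By (G1), the law of the successive observed values does not depend on which boxes are chosen, or on $z$. We extend this sequence to length $M$ by additional sampling. It then has law $N(0,\Sigma_0)$, and $(u_n)$ is a Gaussian martingale with
$$\operatorname{Var}u_n=\frac n{(\ell+M)(\ell+M-n)} . \tag{5}$$

### B. Near-Optimal Strategies Are Regular

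Let $u$ be the value of $u_n$ at the time of the pull. A round is *regular* if it obeys the following rules.

- **(R1)** The first action probes the quiet gate. All later probes are of quiet boxes in distinct blocks.
- **(R2)** A noisy copy is pulled. If it is fallback $(j,\sigma)$, then $j=j(z)$ and $\sigma u\ge-1/M$.
- **(R3)** If, at the time of the pull, $z\in[-R,0]$, all observed box values are at most $\tau-1/\tau$, and $|u|\le1/\tau$, then all blocks have been probed and a fallback is pulled.

Let $\mathrm{Irr}$ be the event that some action breaks a rule. The *regular part* of a round consists of the probes made before the first such action.

The *core problem* is the probing problem on the core arms, with cost $\gamma$.

**Lemma 12 (Emulation):** In the core problem, let $\mathcal H$ be a history with no fallback and at most one box per block. Every continuation from $\mathcal H$ can be emulated with a change of $O_N(\beta)$ in expected reward, uniformly in $\mathcal H$. The emulator probes only when the original continuation first probes the gate or a new block. It then probes the gate or one box of that block, respectively.

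*Proof:* Let $X$ consist of $z$ and one box per block, including the observed boxes. Let $Z=(z,x)$, and let $F$ consist of all $e_{b,i}$ and all fallback rewards. Each core arm is determined by $F$ and at most one coordinate of $Z$.

Conditioning on $F$ adds $O_N(\beta^2)$ to the precision matrix of $Z$. Also, $\|\operatorname{Cov}X-\operatorname{Cov}Z\|_{\rm op}=\beta^2$, and the eigenvalues of $\operatorname{Cov}X$ lie in $[1/N,N]$. Hence $\operatorname{Cov}(Z\mid F)\succeq t^2\operatorname{Cov}X$ for some $t\le1$ with $1-t=O_N(\beta^2)$.

Split the coordinates into the observed ones $o$ and the new ones $n$. Schur complements are monotone, so
$$\Gamma:=\operatorname{Cov}(Z_n\mid Z_o,F)-t^2\operatorname{Cov}(X_n\mid X_o)\succeq0 .$$
The emulator privately draws $(Z_o',F')$ from the law of $(Z_o,F)$ given $\mathcal H$, and independently draws $\xi'\sim N(0,\Gamma)$. It sets
$$Z_n'=\mathbb E[Z_n\mid Z_o=Z_o',F=F']+t\big(X_n-\mathbb E[X_n\mid\mathcal H]\big)+\xi' .$$
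Then $(Z',F')$ has the correct conditional law, and each coordinate of $Z_n'$ requires one real probe. The emulator runs the original continuation on $(Z',F')$ and pulls the same arm.

Given $\mathcal H$, each real arm and its emulated version have the same mean. For fallbacks and observed blocks, both have variance $O_N(\beta^2)$. For a new coordinate $b$, the private part of $Z'_b$ has variance
$$\operatorname{Var}(Z_b\mid\mathcal H)-t^2\operatorname{Var}(X_b\mid\mathcal H)=O_N(\beta^2).$$
Thus the largest difference between a real arm and its emulated version has expectation $O_N(\beta)$. □

**Lemma 13 (Rigidity):** For every strategy $\pi$,
$$\nu_0^*-\nu_0(\pi)\ge\kappa\big(\mathbb P_\pi(\mathrm{Irr})-2p\big).$$

*Proof:* A core strategy can be run in the base instance by probing quiet copies and pulling a noisy copy. Hence $\nu_0^*\ge\nu^*_{\rm core}$.

Conversely, $\pi$ defines a core strategy $\tilde\pi$ that draws $\xi$ privately. The payoff of $\pi$ is at most that of $\tilde\pi$ plus
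$$\xi-\mathbb 1\{\text{quiet pull}\}+(1-\Lambda-\xi)_+ .$$
For large $C_5$, the last term has mean at most $\kappa p$. Therefore
$$\nu_0^*-\nu_0(\pi)\ge\nu^*_{\rm core}-\nu_{\rm core}(\tilde\pi)+\mathbb P(\text{quiet pull})-\kappa p . \tag{6}$$

Define the *loss* of a core action as the optimal value at the current history minus the optimal value among continuations that begin with that action. Losses are nonnegative, and their expected sum is $\nu^*_{\rm core}-\nu_{\rm core}(\tilde\pi)$. Quiet pulls are accounted for in (6). We consider the other possibilities for the first irregular action.

*Case 1: a probe of a fallback, of a block already probed, or of the gate for a second time.* The emulator of Lemma 12 skips this probe. The loss is at least $\gamma-O_N(\beta)\ge\gamma/2$.

*Case 2: the first action is a box probe or a pull.* Let $\pi_1$ emulate the best strategy that starts in this way. Let $E$ be the event that $\pi_1$ probes the gate, in which case it makes at least two probes. The event $E$, and the arm pulled on $E^c$, are independent of $z$.

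Let $\pi_2$ probe the gate first and pull it if $z\ge2R$. Otherwise $\pi_2$ follows $\pi_1$ without paying for the gate again. As one exception, if $z\le-2R$ and $\pi_1$ would pull the gate unprobed, then $\pi_2$ pulls a fallback.

Let $p_*=\mathbb P(z\ge2R)>0.02$, and let $Y^*$ be the largest absolute reward of a core arm other than the gate. Comparing payoffs on $E$ and on $E^c$ gives
$$\nu_{\rm core}(\pi_2)-\nu_{\rm core}(\pi_1)\ge p_*\gamma\,\mathbb P(E)+(p_*R-\gamma)\mathbb P(E^c)-\mathbb E(Y^*-R)_+ .$$
The last expectation is at most $2Ke^{-R^2/2}+O_N(\beta)$. The loss is therefore at least $\gamma/100$.

*Case 3: a probe of the noisy gate as the first action, or a later probe of a noisy box in a new block.* We exclude histories in which, up to and including this probe, a gate observation exceeds $R^2$ or the conditional mean of some box exceeds $R$ in absolute value. Here quiet observations are shifted back by $\Lambda$. By Gaussian tail bounds and Doob's inequality, these histories have probability at most $CKe^{-R^2/4}\le p/2$.

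We use the following stopping property. Suppose the gate is known, the observed values are at most $R^2$ in absolute value, and one of them exceeds by $R$ the conditional means of all arms outside its block. The gate counts as its own block. Full information then gains at most $Ke^{-R^2/2}+O_N(\beta)\le\gamma/2$. So every action except a pull in that block has loss at least $\gamma/2$.

If a box is probed while $z\ge2R$, this property applies to the probe itself. Otherwise, let $s$ be the core value just probed. The next action depends on $s$ only through $s+\xi$. Define
$$(I_+,I_-)=\begin{cases}([2R,3R],\,[-2R,-R])&\text{for the gate},\\ ([4R,4R+1],\,[-2,-1])&\text{for a box}.\end{cases}$$

Given the observations of $\pi$, the variable $s$ is Gaussian. For the gate, its mean is at most $R^2/2$ in absolute value and its variance is $R^2/2$. For a box, its mean is in $[-R,R]$ and its variance is in $[1/2,1]$. Each of $I_+$ and $I_-$ thus has conditional probability at least $e^{-CR^2}$.

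If $s\in I_+$, the stopping property applies. For a box, this is because the means of new blocks can only decrease by (G1), and those of the other arms outside its block change by $O_N(\beta)$. If $s\in I_-$, a pull in the block of $s$ loses at least 1 against a fallback. Whatever the next action is, its conditional expected loss is at least $e^{-CR^2}\gamma/2$.

*Case 4: a fallback pull that violates (R2).* By (G3), a wrong sign loses at least $\beta^2\ell/M$. Except with probability $p/2$, the gate is at distance at least $p/N$ from all cell boundaries. A wrong index then loses at least $\beta^2Rp/(JN)$.

*Case 5: a pull that violates (R3).* Every fallback has conditional mean $\tau+O_N(\beta)$. Every other arm has conditional mean at most $\tau-1/\tau+O_N(\beta)$. Pulling an arm other than a fallback thus loses at least $1/(2\tau)$.

If some block is new, (G1) shows that a box $s$ in it satisfies, conditionally on the history,
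$$\mathbb E(s-\tau)_+\ge\frac1\tau\,\mathbb P\Big(N(0,1)\ge\tau+\frac3\tau\Big)\ge\frac1{CM\tau^2}\ge2\gamma .$$
Consider probing this box and pulling it if $s>\tau$, and pulling a fallback otherwise. This beats every immediate pull by at least $\gamma-O_N(\beta)$.

For large $C_4$, all these losses are at least $\kappa$. The excluded events have total probability at most $p$. Substituting in (6) proves the lemma. □

### C. Perturbed Instances

Let $\epsilon=c_1\sqrt{Jk/T}$, where $c_1$ is a small absolute constant. By the hypothesis on $T$, $\epsilon$ is smaller than any prescribed power of $1/N$.

For $a:[J]\times[M]\to\{0,1,\dots,k\}$, *instance $a$* is obtained by adding
$$\sigma\frac\epsilon\beta\sum_be_{b,a(j,b)}$$
to $y_{j,\sigma}$ for each $j\in[J]$, with the convention $e_{b,0}=0$. The gate and the boxes are unchanged. For a fixed strategy, the law of the regular part and the probability of $\mathrm{Irr}$ are therefore the same in all instances.

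Given $e$, the perturbation shifts $\omega$ by the vector $h$ with entries $\sigma\epsilon\beta^{-2}\sum_be_{b,a(j,b)}$. The chi-square divergence from the base instance is thus at most $\mathbb Ee^{\|h\|^2}-1=O_N(\epsilon^2\beta^{-4})$. Payoffs have fourth moment $O_N(1)$. By Hölder's inequality, for every strategy and every transcript event $E$,
$$\big|\mathbb E_a[U\mathbb 1_E]-\mathbb E_0[U\mathbb 1_E]\big|\le O_N(\epsilon\beta^{-2})\,\mathbb P_0(E)^{1/4}. \tag{7}$$

Suppose $a$ has no zero entry. Let $\chi_b$ indicate that $j(z)\in[J]$ and box $(b,a(j(z),b))$ is not probed in the regular part. Put $D=\sum_b\chi_b$ and $p_1=\mathbb P(j(z)\in[J])>1/3$.

**Lemma 14 (Regret of One Round):** For such $a$ and every strategy $\pi$,
$$\frac{\nu_a^*-\nu_a(\pi)}\epsilon\ge\frac{\mathbb ED-0.1Mp_1}{100\sqrt\ell}-3\sqrt M-1-O_N(\beta^{-2})\,\mathbb P_\pi(\mathrm{Irr})^{1/4}.$$

*Proof:* Define $\pi^a$ by simulating $\pi$ with relabeled boxes. Suppose $j(z)\in[J]$ and $\pi$, in its regular part, enters block $b$ at box $i$. Then $\pi^a$ exchanges the labels $i$ and $a(j(z),b)$ for the rest of the round.

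The boxes of a new block are exchangeable in the base instance. There, the simulated transcript and the payoff have the same law as under $\pi$.

Let $F$ be the event that the round is regular and ends with a fallback $(j,\sigma)$, $j\in[J]$. Let $S$ be the set of blocks probed in the regular part. Apply (G2) to the regular rounds of both strategies, and (7) to the irregular ones. This gives
$$\nu_a(\pi^a)-\nu_a(\pi)\ge\epsilon\,\mathbb E\Big[\mathbb 1_F\,\sigma\sum_{b\in S}(s_b+u)\chi_b\Big]-O_N(\epsilon\beta^{-2})\,\mathbb P_\pi(\mathrm{Irr})^{1/4}. \tag{8}$$

Each $\chi_b$ with $b\in S$ is determined before $s_b$ is seen. Splitting $s_b$ into its innovation and its conditional mean, and using (5), we get
$$\mathbb E\Big|\sum_{b\in S}s_b\chi_b\Big|\le\sqrt M+\sum_{n<M}\mathbb E|u_n|\le3\sqrt M .$$

Let $\mathcal G$ be the event that all $M$ values of the extended sequence are at most $\tau-1/\tau$, that $\max_n|u_n|\le1/\tau$, and that $|u_M|\ge1/(100\sqrt\ell)$. These conditions fail with probabilities at most $0.03$, $0.01$, and $0.02$, by a union bound, Kolmogorov's inequality, and (5) respectively. Hence $\mathbb P(\mathcal G\mid z)\ge0.9$.

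If $j(z)\in[J]$, $\mathcal G$ occurs, and the round is regular, then (R2) and (R3) imply that $F$ occurs, $S=[M]$, and $\sigma u\ge1/(100\sqrt\ell)$. Elsewhere on $F$, we have $\sigma u\ge-1/M$. Therefore
$$\mathbb E\Big[\mathbb 1_F\,\sigma u\sum_{b\in S}\chi_b\Big]\ge\frac{\mathbb ED-0.1Mp_1-M\,\mathbb P_\pi(\mathrm{Irr})}{100\sqrt\ell}-1 .$$
Substitute both estimates in (8), and use $\nu_a^*\ge\nu_a(\pi^a)$. □

### D. Completing the Proof

Fix an algorithm. We may assume that its regret is at most $\epsilon MT$ on every instance $a$, since otherwise (10) below already holds for some $a$. By (7) and Lemma 13, on every instance,
$$\frac1T\sum_t\mathbb P_a(\text{round }t\text{ is irregular})\le2p+O_N\big(\epsilon\beta^{-2}\kappa^{-1}\big)\le3p . \tag{9}$$

**Lemma 15:** If the entries of $a$ are independent and uniform on $[k]$, then $\mathbb E\sum_tD_t\ge0.4\,MTp_1$.

*Proof:* Fix $(j,b)$ and all other entries of $a$. Let $Q_i$ be the law of the $T$ transcripts when $a(j,b)=i$, for $0\le i\le k$. We bound $\mathrm{KL}(Q_0\|Q_i)$ by the chain rule. The regular parts of the rounds contribute nothing.

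The pull of a regular round contributes only if it is a fallback with index $j=j(z)$. The two conditional laws are then Gaussian, with variances at least $R^2\ge1$. By (G2), their means differ by $\epsilon|s_b+u|$ if box $(b,i)$ was probed, and agree otherwise. Their variances differ by $O_N(\epsilon\beta+\epsilon^2\beta^{-2})=O_N(\epsilon\beta)$.

Also, $p_j:=\mathbb P(j(z)=j)\le1/J$, and $\mathbb E[(s_b+u)^2\mathbb 1\{b\in S\}\mid z]\le C$ by (G1) and (5). Averaged over $i\in[k]$, these pulls contribute at most $C\epsilon^2/(Jk)+O_N(\epsilon^2\beta^2)$ per round.

From the first irregular action on, the contribution is at most that of revealing all the variables. This is $\epsilon^2\beta^{-4}$ times the conditional mean of $e_{b,i}^2$. In expectation, it is at most $\epsilon^2\beta^{-4}\sqrt{3\,\mathbb P(\mathrm{Irr})}$. With (9) and Jensen's inequality,
$$\frac1k\sum_{i=1}^k\mathrm{KL}(Q_0\|Q_i)\le T\epsilon^2\Big(\frac C{Jk}+O_N(\beta^2)+3\beta^{-4}\sqrt p\Big)\le0.003 .$$
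By Pinsker's inequality, the average total variation distance is at most $0.04$.

Let $T_j\sim\mathrm{Bin}(T,p_j)$ count the rounds with $j(z)=j$. Let $n_i$ count those among them in which box $(b,i)$ is probed in the regular part. Then $n_i$ is a function of the transcripts, and $\sum_in_i\le T_j$. Truncating $n_i$ at $2Tp_j$ gives
$$\frac1k\sum_i\mathbb E_{Q_i}n_i\le\frac{Tp_j}k+0.08\,Tp_j+\sqrt{Tp_j}\le0.6\,Tp_j .$$
Averaging over the other entries of $a$ and summing over $(j,b)$ proves the lemma. □

Finally, sum Lemma 14 over the rounds and average over $a$. By (9), Jensen's inequality, and the choice of $p$, its last term is at most 1 per round on average. Since $M$ is large and $\ell=O(\log M)$, some instance has regret at least
$$\epsilon T\Big(\frac{0.3\,Mp_1}{100\sqrt\ell}-3\sqrt M-2\Big)\ge\frac{\epsilon MT}{C\sqrt\ell}. \tag{10}$$
Here $\epsilon MT\ge K\sqrt{MT}/C$, $\ell\le CL$, and $M\ge m_c/(CL^2)$. Dividing by $2\Lambda=O(L)$ gives Theorem 7. □

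## References

[1] E. C. Elumar, C. Tekin, and O. Yağan, "Multi-armed bandits with costly probes," *IEEE Trans. Inf. Theory*, 2025, doi: 10.1109/TIT.2024.3506866.

[2] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo, "Semi-bandit learning for monotone stochastic optimization," arXiv:2312.15427.

[3] J. Liu, Z. Chen, K. Wang, H. Luo, and L. J. Ratliff, "Improved regret and contextual linear extension for Pandora's box and prophet inequality," in *Proc. NeurIPS*, 2025.

[4] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," 2026, arXiv:2610.17320.

[5] Z. Zhuo and V. Nagarajan, "Near-optimal regret for semi-bandit learning of monotone stochastic problems," 2026, arXiv:2610.24446.

[6] P. Frazier, W. Powell, and S. Dayanik, "The knowledge-gradient policy for correlated normal beliefs," *INFORMS J. Comput.*, vol. 21, no. 4, 2009.

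[7] J. Zuo, X. Zhang, and C. Joe-Wong, "Observe before play: Multi-armed bandit with pre-observations," in *Proc. AAAI*, 2020.

[8] S. Lindståhl, A. Proutiere, and A. Johnsson, "Predictive bandits," 2020, arXiv:2004.01141.

[9] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala, "Online learning and bandits with queried hints," in *Proc. ITCS*, 2023.

[10] Y. Guan, "Bandits with probing: Optimal coverage and the role of feedback," 2026, arXiv:2609.15248.

[11] O. Atan and M. van der Schaar, "Data-driven online decision making with costly information acquisition," arXiv:1602.03600.

[12] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, no. 3, 1979.

[13] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang, "Pandora's box with correlations: Learning and approximation," in *Proc. FOCS*, 2020.

[14] E. Gergatsouli and C. Tzamos, "Online learning for min sum set cover and Pandora's box," in *Proc. ICML*, 2022.

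[15] Z. Wang, B. Kim, and L. P. Kaelbling, "Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior," in *Proc. NeurIPS*, 2018.

[16] M. Simchowitz et al., "Bayesian decision-making under misspecified priors with applications to meta-learning," in *Proc. NeurIPS*, 2021.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998, Sec. 5.7.

[18] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Proc. NeurIPS*, 2019.

[19] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

[20] A. Wagenmaker and K. Jamieson, "Instance-dependent near-optimal policy identification in linear MDPs via online experiment design," in *Proc. NeurIPS*, 2022.

[21] R. Camilleri, J. Katz-Samuels, and K. Jamieson, "High-dimensional experimental design and kernel bandits," in *Proc. ICML*, 2021.

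[22] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[23] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, no. 1, 2014.

[24] H. Fu, J. Li, and D. Liu, "Pandora box problem with nonobligatory inspection: Hardness and approximation scheme," in *Proc. STOC*, 2023.

[25] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[26] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.
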